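\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\Ca}{C_{\bm{a}}}
\newcommand{\Cx}{C_{\bm{x}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Proving Convergence of Invariant Cluster Synthesis\\ by Bernstein Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the convergence theorem
of Wang, Xue, Zhan, Zhi and Yang for synthesizing invariant clusters by
semidefinite programming. The theorem states that a hierarchy of sum-of-squares
programs exhausts the valid parameters of an invariant template in Lebesgue
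measure, provided that the domains have Archimedean descriptions, the programs
are solvable, and the value functions of the invariant conditions vanish only on
null sets. The existing proof approximates a semicontinuous function by
polynomials and then invokes Putinar's Positivstellensatz. We instead complete
one square at each point of a grid and average the resulting identities with
Bernstein weights, which yields the polynomial and its certificate together.
No Positivstellensatz is assumed, and Putinar's theorem follows as a by-product.
\end{abstract}

\section{Introduction}

A loop is usually proved correct by exhibiting an inductive invariant, and a
common way of searching for one is to fix a template $I(\ba,\bx)\le 0$ and solve
for its parameters $\ba$. Wang, Xue, Zhan, Zhi and Yang \cite{Wang} compute a
whole set of valid parameters, which describes an \emph{invariant cluster}, from
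a hierarchy of sum-of-squares (SOS) programs. Their main theorem states that,
under Archimedean, solvability and non-degeneracy assumptions, the measure of the
valid parameters missed at degree $d$ tends to zero.

Both \cite{Wang} and its successor \cite{Wu} rely for this on the argument of
Lasserre \cite{Lasserre}. One writes an invariant condition as $J(\ba)\le0$ and
shows that $J$ is upper semicontinuous. Baire's theorem gives continuous
functions decreasing to $J$, the Stone--Weierstrass theorem turns them into
polynomial upper bounds, and Putinar's Positivstellensatz \cite{Putinar} makes
these bounds feasible for the hierarchy. Convergence in $L^1$, and then in
measure, follows.

Most of the difficulty lies in the citation of Putinar's theorem, which supplies
every certificate. Its proofs use operator theory \cite{Putinar}, maximal
quadratic modules \cite{Marshall} or pure states \cite{BSS}. The constructive
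proofs of Schweighofer \cite{Schweighofer} and Averkov \cite{Averkov}, which are
closer to our argument, have three stages. They build polynomial multipliers that
extend positivity to a polytope, apply P\'olya's theorem, and move the resulting
products into the quadratic module.

The key observation of this paper is that approximation and certification can be
done in one step. At a single point a certificate is trivial, up to a squared
error, because we may choose which constraint to use there. Averaging these
certificates with Bernstein weights turns the squared errors into a variance,
which tends to zero. The choices at different points need not be related, so no
multiplier has to be designed or approximated.

Our contributions are the following.
\begin{enumerate}
\item We prove a gluing lemma (Lemma~\ref{lem:glue}) from a single polynomial
identity. It takes the place of both the Stone--Weierstrass step and Putinar's
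theorem.
\item We deduce the convergence and weak completeness theorems of \cite{Wang}
under their original assumptions. Besides compactness and elementary integration,
we use only the binomial series of $\sqrt{1-t}$ and the weak law of large numbers
for coin tosses.
\end{enumerate}

The ingredients are known, and we claim only their combination.
Lemma~\ref{lem:absorb} is standard. It appears, as does the use of the binomial
series in a coefficient norm, in the work of Zhao and Gan
\cite[Lemma~3.1 and Section~5.1]{ZG}, and approximation by sums of squares in
this norm goes back to Berg, Christensen and Ressel \cite{BCR}. Bernstein's
operator \cite{Bernstein} was used by de Klerk and Laurent \cite{dKL} to certify
positivity on a cube, and by Mai and Magron \cite{MM} to approximate multipliers.
Bounding an error by a small constant plus a square is the device of Korovkin
\cite{Korovkin}. The penalty function we use is classical, and the passage
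through $L^1$ convergence is Lasserre's.

Section~\ref{sec:overview} illustrates the idea, and Section~\ref{sec:prelim}
recalls the setting. Section~\ref{sec:main} contains the entire proof.
Section~\ref{sec:ext} records two further consequences, and
Section~\ref{sec:concl} concludes.

\section{Overview}\label{sec:overview}

Let $a,x\in[-1,1]$, and suppose that the template $ax\le0$ has to imply the
postcondition $l=x-\frac12\le0$. The largest value of $l$ subject to $ax\le0$ is
$J(a)=\frac12$ for $a\le0$ and $J(a)=-\frac12$ for $a>0$. We want a polynomial
$p(a)$, close to $J$ in the mean, with an SOS certificate that $p\ge l$ under the
constraints.

Two upper bounds for $l$ have obvious certificates, namely $q_0=l$ and
$q_1=l-\lambda ax$ with $\lambda\ge0$. Taking the better one at each point and
then the worst $x$ gives
\[
\phi_\lambda(a)=\max_{|x|\le1}\min(q_0,q_1)
=\min\bigl(\tfrac12,\max(-\tfrac12,\tfrac12-\lambda a)\bigr),
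\]
a ramp that decreases to $J$ as $\lambda\to\infty$. We take for $p$ a Bernstein
polynomial of this ramp, plus a small constant. Its certificate is a Bernstein
average as well, of the certificate of $q_0$ at some grid points and that of
$q_1$ at the others. The general case is treated in the same way.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notions}

We write $\ba\in\R^m$ for the parameters, $\bx\in\R^n$ for the program variables,
and $\bz=(\ba,\bx)$. For $f\in\R[\bz]$, let $\norm f$ be the sum of the absolute
values of its coefficients, so that $\norm{fg}\le\norm f\norm g$. Unless stated
otherwise, limits and distances of polynomials refer to this norm.

The \emph{quadratic module} $Q$ generated by polynomials $u_1,\dots,u_s$ consists
of all sums $\sigma_0+\sum_r\sigma_ru_r$ with SOS multipliers $\sigma_r$. It is
closed under addition and under multiplication by squares. We write $Q^{(d)}$ for
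the set of such sums with all $\deg\sigma_r\le2d$. The module is
\emph{Archimedean} if it contains a positive constant minus the sum of the
squares of the variables.

As in \cite{Wang}, parameters and states range over sets
\[
\Ca=\{\ba\mid h^{\ba}_r(\ba)\le0\text{ for all }r\},\qquad
\Cx=\{\bx\mid h^{\bx}_r(\bx)\le0\text{ for all }r\}.
\]
\emph{We assume throughout} that the finitely many polynomials $-h^{\ba}_r$ and
$-h^{\bx}_r$ generate Archimedean modules in $\R[\ba]$ and $\R[\bx]$
respectively, and that $\mu(\Ca)>0$, where $\mu$ is Lebesgue measure. All
integrals are taken over $\Ca$ with respect to $\mu$.

Let $H$ be the module generated by both families in $\R[\bz]$. A dilation of the
variables preserves degrees and sums of squares, and multiplies $\mu$ by a
constant. We may therefore assume that
\begin{equation}\label{eq:cube}
1-z_j^2\in H\qquad(j=1,\dots,m+n).
\end{equation}
In particular, $\Ca\times\Cx$ lies in the cube $D=[-1,1]^{m+n}$.

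\subsection{Invariants and Invariant Clusters}

Consider a polynomial loop with $k$ branches and a polynomial template $I$. The
predicate $I(\ba,\bx)\le0$ is an invariant if it follows from the precondition
($i=0$), is preserved by each branch ($i=1,\dots,k$), and implies the
postcondition on exit ($i=k+1$). The parameters satisfying condition $i$ form a
set
\[
R_I(i)=\{\ba\in\Ca\mid l_i(\ba,\bx)\le0\text{ for all }\bx\in K_i(\ba)\},
\]
where $K_i(\ba)=\{\bx\in\Cx\mid g_{ir}(\ba,\bx)\le0\text{ for all }r\}$. For a
branch, say, the $g_{ir}$ are the guards and $I$, and $l_i$ is $I$ evaluated
after the assignment. In what follows, $l_i$ and the finitely many $g_{ir}$ may
be arbitrary polynomials.

The \emph{valid set} is $R_I=\bigcap_{i=0}^{k+1}R_I(i)$, and each of its subsets
describes an invariant cluster. Fix $M>0$ and define the \emph{value function}
\[
J_i(\ba)=\max\Bigl(-M,\ \sup_{\bx\in K_i(\ba)}l_i(\ba,\bx)\Bigr),
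\qquad \sup\emptyset=-\infty .
\]
Then $R_I(i)=\{\ba\in\Ca\mid J_i(\ba)\le0\}$.

\subsection{Sum-of-squares Relaxations}

Let $Q_i$ be the module generated by the $-g_{ir}$ together with the generators
of $H$. The relaxation of degree $d$ is
\begin{equation}\label{eq:sos}
\bm M_d(i):\qquad
\min_{p\in\R[\ba],\ \deg p\le2d}\ \frac1{\mu(\Ca)}\int p
\qquad\text{s.t.}\quad p-l_i\in Q_i^{(d)},\quad p+M\in H^{(d)} .
\end{equation}
(Remark~\ref{rem:printed} deals with the form in which the second constraint is
printed in \cite{Wang}.) The program is \emph{solvable} if its minimum is
attained. Given solutions $p_i^{(d)}$, put
\[
R^{(d)}(i)=\{\ba\in\Ca\mid p_i^{(d)}(\ba)\le0\},\qquad
R^{(d)}=\bigcap_{i=0}^{k+1}R^{(d)}(i).
\]

\section{Underapproximation of the Valid Set}\label{sec:main}

\subsection{Gluing Certificates by Bernstein Averaging}

In this subsection, $Q\subseteq\R[\bz]$ is any quadratic module containing all
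the $1-z_j^2$. Such a module absorbs small errors.

\begin{lemma}\label{lem:absorb}
If $f\in\R[\bz]$ is at distance less than $\epsilon$ from $Q$, then
$f+\epsilon\in Q$.
\end{lemma}

\begin{proof}
Induction using $1-(uz_j)^2=(1-u^2)+u^2(1-z_j^2)$ gives $1-u^2\in Q$ for every
monomial $u$. Hence $1\pm u=\frac12(1\pm u)^2+\frac12(1-u^2)\in Q$, and summing
over terms gives $\norm e+e\in Q$ for every polynomial $e$. Now choose $e$ with
$f-e\in Q$ and $\norm e<\epsilon$.
\end{proof}

For a grid point $\bw\in D$ with coordinates $w_j=2\nu_j/N-1$, where
$\nu_j\in\{0,\dots,N\}$, and for a function $\phi:D\to\R$, put
\[
b_{\bw}(\bz)=\prod_j\binom N{\nu_j}
\Bigl(\frac{1+z_j}2\Bigr)^{\nu_j}\Bigl(\frac{1-z_j}2\Bigr)^{N-\nu_j},
\qquad
B_N\phi=\sum_{\bw}\phi(\bw)\,b_{\bw}.
\]
For $\bz\in D$ we have $B_N\phi(\bz)=\mathbb E\,\phi(\bm W)$, where the
coordinates $W_j$ are independent and $W_j$ is the average of $N$ independent
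random signs of mean $z_j$. Thus $\sum_{\bw}b_{\bw}=1$, and $B_N\phi\in\R[\ba]$
whenever $\phi$ depends only on $\ba$. If $\phi$ is continuous, then
$B_N\phi\to\phi$ pointwise and boundedly on $D$, by the weak law of large
numbers.

\begin{lemma}\label{lem:bern}
Each $b_{\bw}$ is a limit of squares of polynomials, and $\norm{B_Nf-f}\to0$ for
every polynomial $f$.
\end{lemma}

\begin{proof}
In the series $\sqrt{1-t}=1-\sum_{\nu\ge1}c_\nu t^\nu$ all $c_\nu$ are positive,
and letting $t\uparrow1$ shows that $\sum c_\nu\le1$. So the squares of its
partial sums tend to $1-t$ in norm. Hence each $1\pm z_j$ is a limit of squares,
and so is the product $b_{\bw}$.

For the second claim, linearity and independence reduce us to $f=z_j^\kappa$. Let
$\xi_1,\dots,\xi_N$ be the signs with average $W_j$. Then $B_Nf$ is the average
of $\mathbb E[\xi_{i_1}\cdots\xi_{i_\kappa}]$ over all $N^\kappa$ index tuples.
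Each of these expectations is a power of $z_j$, and it equals $z_j^\kappa$ when
the indices are distinct. The proportion of tuples with a repeated index tends to
zero.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $l,q_0,\dots,q_s$ be polynomials with $q_r-l\in Q$ for all $r$, and let
$\phi:D\to\R$ satisfy $\phi\ge\min_rq_r$ on $D$. Then for each $\epsilon>0$,
\[
B_N\phi+2\epsilon-l\in Q\qquad\text{for all large }N.
\]
\end{lemma}

\begin{proof}
At a grid point $\bw$, put $u_r=q_r-q_r(\bw)\in\R[\bz]$ and choose an index
$\rho$ with $q_\rho(\bw)\le\phi(\bw)$. Completing a square gives
\[
\phi(\bw)+\epsilon-l+\frac1{4\epsilon}\sum_ru_r^2
=\bigl(\phi(\bw)-q_\rho(\bw)\bigr)+(q_\rho-l)
+\frac1{4\epsilon}\Bigl((u_\rho-2\epsilon)^2+\sum_{r\ne\rho}u_r^2\Bigr)\in Q .
\]
Multiply by $b_{\bw}$ and sum over $\bw$. As each $b_{\bw}$ is a limit of
squares, the resulting polynomial
\[
B_N\phi+\epsilon-l+\frac1{4\epsilon}\sum_r\bigl(q_r^2-2q_rB_Nq_r+B_N(q_r^2)\bigr)
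\]
lies in the closure of $Q$. The sum over $r$ tends to zero by
Lemma~\ref{lem:bern}. So for large $N$ the polynomial $B_N\phi+\epsilon-l$ is at
distance less than $\epsilon$ from $Q$, and Lemma~\ref{lem:absorb} applies.
\end{proof}

\subsection{Soundness, Convergence and Weak Completeness}

Applied to penalized versions of $l_i$, the gluing lemma yields nearly optimal
feasible polynomials.

\begin{proposition}\label{prop:feasible}
The function $J_i$ is bounded and measurable on $\Ca$, and for every $\delta>0$
there is $p\in\R[\ba]$ with
\[
p-l_i\in Q_i,\qquad p+M\in H,\qquad \int p<\int J_i+\delta .
\]
\end{proposition}

\begin{proof}
Let $g_1,\dots,g_s$ list the $g_{ir}$ and the $h^{\bx}_r$, and put $g_0=0$. The
function $g=\max_{0\le r\le s}g_r$ is nonnegative and vanishes exactly when
$\bx\in K_i(\ba)$. Hence the continuous functions
\begin{equation}\label{eq:phi}
\phi_\lambda(\ba)=\max\Bigl(-M,\ \max_{\bx\in[-1,1]^n}(l_i-\lambda g)(\ba,\bx)\Bigr),
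\qquad\lambda=0,1,2,\dots,
\end{equation}
are nonincreasing in $\lambda$ and at least $J_i$ on $\Ca$. If $y>J_i(\ba)$, the
nested compact sets $\{\bx\in[-1,1]^n\mid(l_i-\lambda g)(\ba,\bx)\ge y\}$ have no
common point. One of them is therefore empty, and then $\phi_\lambda(\ba)<y$.
Thus $\phi_\lambda\downarrow J_i\ge-M$ on $\Ca$. In particular $J_i$ is bounded
and measurable, and by bounded convergence we can fix $\lambda$ and $\epsilon>0$
with $\int(\phi_\lambda+2\epsilon)<\int J_i+\delta$.

Regard $\phi_\lambda$ as a function on $D$, and take
\[
p=B_N\phi_\lambda+2\epsilon\in\R[\ba]
\]
with $N$ large. The bound on $\int p$ holds by bounded convergence. The
polynomials $q_r=l_i-\lambda g_r$ satisfy $q_r-l_i\in Q_i$ and
$\min_rq_r=l_i-\lambda g\le\phi_\lambda$ on $D$, so Lemma~\ref{lem:glue}, which
applies by \eqref{eq:cube}, gives $p-l_i\in Q_i$. The same lemma with $Q=H$,
$s=0$ and $l=q_0=-M$ gives $p+M\in H$.
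\end{proof}

The three theorems of \cite{Wang} now follow.

\begin{theorem}[Soundness]\label{thm:sound}
If $p_i^{(d)}$ is feasible for $\bm M_d(i)$, then $R^{(d)}(i)\subseteq R_I(i)$.
If this holds for all $i$, then $R^{(d)}\subseteq R_I$.
\end{theorem}

\begin{proof}
Let $\ba\in\Ca$. Evaluating the first constraint of \eqref{eq:sos} gives
$l_i(\ba,\bx)\le p_i^{(d)}(\ba)$ for all $\bx\in K_i(\ba)$.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Suppose that $\bm M_d(i)$ is solvable for all large $d$, and let $p_i^{(d)}$ be
optimal. If $\{\ba\in\Ca\mid J_i(\ba)=0\}$ has measure zero, then
\[
\lim_{d\to\infty}\mu\bigl(R_I(i)\setminus R^{(d)}(i)\bigr)=0 .
\]
\end{theorem}

\begin{proof}
Evaluating both constraints of \eqref{eq:sos} gives $p_i^{(d)}\ge J_i$ on
$\Ca$.\footnote{This uses a point of $\Cx$. An empty $\Cx$ is excluded by
solvability: the argument of Remark~\ref{rem:printed}, with $H$ in place of
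$Q_i$, would make the programs unbounded.}
Each polynomial from Proposition~\ref{prop:feasible} is feasible for all large
$d$, so optimality gives $\int(p_i^{(d)}-J_i)\to0$.

Let $\eta>0$. At a point of $R_I(i)\setminus R^{(d)}(i)$ we have
$J_i\le0<p_i^{(d)}$, so either $-\eta<J_i\le0$ or $p_i^{(d)}-J_i>\eta$. By
Markov's inequality,
\[
\mu\bigl(R_I(i)\setminus R^{(d)}(i)\bigr)
\le\mu\{\ba\in\Ca\mid-\eta<J_i(\ba)\le0\}+\frac1\eta\int\bigl(p_i^{(d)}-J_i\bigr).
\]
Let $d\to\infty$ and then $\eta\downarrow0$. The right side tends to
$\mu\{\ba\in\Ca\mid J_i(\ba)=0\}=0$.
\end{proof}

\begin{theorem}[Weak Completeness]\label{thm:complete}
If the assumptions of Theorem~\ref{thm:conv} hold for all $i$ and $R_I$ has an
interior point, then $R^{(d)}$ is a nonempty subset of $R_I$ for all large $d$.
\end{theorem}

\begin{proof}
We have $R^{(d)}\subseteq R_I$ and $\mu(R_I)>0$, while
$\mu(R_I\setminus R^{(d)})\le\sum_i\mu(R_I(i)\setminus R^{(d)}(i))\to0$.
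\end{proof}

\begin{remark}\label{rem:printed}
The SOS program displayed in \cite{Wang} has $p-M\in Q_i^{(d)}$ as its second
constraint. The sign is a misprint: the constraint is meant to express $p\ge-M$,
and as printed it would discard every $\ba$ with $K_i(\ba)\ne\emptyset$. All three
theorems remain true if one corrects the sign but keeps the larger module, that
is, requires $p+M\in Q_i^{(d)}$.

Indeed, soundness uses only the first constraint, and the polynomials of
Proposition~\ref{prop:feasible} remain feasible. The inequality
$p_i^{(d)}\ge J_i$ still holds on the compact set
$P=\{\ba\in\Ca\mid K_i(\ba)\ne\emptyset\}$, and it is needed only almost
everywhere on $\Ca$. Suppose that $\mu(\Ca\setminus P)>0$. With $l_i$ replaced by
$0$, the value function is $0$ on $P$ and $-M$ elsewhere, so
Proposition~\ref{prop:feasible} gives $q\in Q_i\cap\R[\ba]$ with $\int q<0$.
Adding positive multiples of $q$ to a feasible polynomial shows that the program
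is unbounded below for all large $d$, contrary to solvability.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Basic Semialgebraic Templates}

If the template or the postcondition is a conjunction of polynomial inequalities,
then $l_i=\max_tl_{it}$ is a maximum of finitely many polynomials, and
\eqref{eq:sos} has one constraint $p-l_{it}\in Q_i^{(d)}$ for each $t$. The
functions \eqref{eq:phi} still decrease to $J_i$, since only the continuity of
$l_i$ was used for this. Applying Lemma~\ref{lem:glue} once for each $t$, with
$q_r=l_{it}-\lambda g_r$, shows that the same $p=B_N\phi_\lambda+2\epsilon$
satisfies all the constraints for large $N$ and $d$.
Theorems~\ref{thm:sound}--\ref{thm:complete} follow as before, under the same
assumptions.

\subsection{Putinar's Positivstellensatz}

Let $f\in\R[\bx]$ be strictly positive on $\Cx$. Apply
Proposition~\ref{prop:feasible} with one dummy parameter $a$, with
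$h^{\ba}_1=a^2-1$ and $l_i=-f$, and with no $g_{ir}$. The value function is a
negative constant, so for small $\delta$ we have $p(a_0)<0$ at some
$a_0\in[-1,1]$. Substituting $a=a_0$ in the certificate of $p+f$ and adding
$-p(a_0)$ shows that $f$ belongs to the Archimedean module generated by the
$-h^{\bx}_r$. This is Putinar's theorem. Section~\ref{sec:main} thus includes a
proof of the main result that the earlier argument takes as given.

\section{Conclusions and Future Work}\label{sec:concl}

We have proved the convergence theorem of \cite{Wang}, under its Archimedean,
solvability and non-degeneracy assumptions, by exhibiting the feasible
polynomials $B_N\phi_\lambda+2\epsilon$ and certifying them with one averaged
identity. Like the original proof, ours gives no rate of convergence. It would be
interesting to see which rates result from tracking $\lambda$, $N$ and the
truncation of the binomial series.

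\end{document}
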